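Claude

*Autonomous unpublished manuscript*

UDC 519.251.1

*MATHEMATICS*

# A SHORT PROOF OF THE VAISBORD–YUDIN THEOREM UNDER A NECESSARY AND SUFFICIENT ACCESSIBILITY CONDITION

**1°.** Let $H\ne\{0\}$ be a real separable Hilbert space. Let $\bar f$ be a twice continuously differentiable functional on $H$ with global minimum at $X^*$, such that

$$\|\nabla\bar f(x)\|\le C,\qquad \|d^2\bar f(x)/dx^2\|\le K,\tag{1}$$

$$\bar f(X^*)=0,\qquad \inf_{\|x-X^*\|\ge\varepsilon}\bar f(x)>0\quad\text{for every }\varepsilon>0.\tag{2}$$

(The normalization $\bar f(X^*)=0$ is harmless, since a constant can be absorbed into the function $p$ of 2°.) A measurement at $x$ returns $f(x)=\bar f(x)+y$. Each error $y$ is independent of everything preceding it, and the errors have a common density bounded by $B$.

Vaisbord and Yudin <sup>(1)</sup>, extending their finite-dimensional work <sup>(2)</sup>, search for $X^*$ by a stochastic descent that is restarted whenever a counter with $N$ states runs down. Their theorem asserts that, for large $N$, the search is eventually near $X^*$ with probability close to one. Their proof is an outline. It rests on a Hilbert-space extension of a convergence theorem of Fabian <sup>(3)</sup>, on an ergodic theorem for a Markov process with general state space, and on the claim that the descent converges to $X^*$ with positive probability. I know of no later proof, and have not seen <sup>(2)</sup>.

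This note gives a complete proof that uses none of these three ingredients. One correction is unavoidable. **If the law of the search direction may depend on the current point as freely as <sup>(1)</sup> allows, the theorem is false**, because the descent may be unable to come near $X^*$ at all. We show that this is the only obstruction, and so prove the theorem in every case in which it is true, with an error exponentially small in $N$. The obstruction never arises when the law of the direction, or merely its support, is the same at all points. This fact and the counterexample are proved in 4°.

In <sup>(1)</sup> the errors are also taken to be centred, with continuous density, and it is assumed that

$$\lim_{\|x\|\to\infty}\|\nabla\bar f(x)\|>0,\qquad \lim_{\|x\|\to\infty}\bar f(x)>0,\qquad \inf_{\operatorname{dist}(x,G)\ge\varepsilon}\|\nabla\bar f(x)\|>0\quad(\varepsilon>0),\tag{3}$$

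where $G$ is the set of stationary points. We do not need these assumptions.

The plan of comparing mean sojourn times is taken from <sup>(1)</sup>, and the tools are classical. The counter is essentially Tsetlin's automaton with linear tactics <sup>(4)</sup>, and is treated by the gambler's-ruin calculation. Adding the tail of an error series to obtain a supermartingale is a device of Gladyshev <sup>(5)</sup> and of Robbins and Siegmund <sup>(6)</sup>. Our count of excursions is the argument behind Dubins's upcrossing inequality <sup>(7)</sup>. Accessibility assumptions are customary for other methods of random search <sup>(8, 9)</sup>.

**2°.** It is convenient to describe the process of <sup>(1)</sup> one cycle at a time. Let $\mu$ be a probability measure that is positive on all nonempty open subsets of $H$. Let $Q_x$ be probability measures on the unit sphere, depending measurably on $x\in H$. Put

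$$h_k=hk^{-1/2-\delta},\quad c_k=ck^{-r};\qquad h,c>0,\quad 0<r<\delta,\quad \delta+r<\tfrac12<\delta+2r.$$

The *descent* starts at a point $Z_1$ with law $\mu$ and proceeds by the rule

$$Z_{k+1}=Z_k-h_k\xi_k\operatorname{sign}\,[f(Z_k+c_k\xi_k)-f(Z_k)],\tag{4}$$

where $\xi_k$ is drawn from $Q_{Z_k}$. The only restriction placed on the directions in <sup>(1)</sup> is that, for some $\alpha,\beta>0$,

$$Q_x\{\xi:\ |(\xi,\nabla\bar f(x))|>\alpha\|\nabla\bar f(x)\|\}>\beta\qquad(x\notin G).\tag{5}$$

This too will not be needed.

The *counter* starts at a value $\eta_1$ with any law on $\{2,\dots,N\}$ and moves by the rule

$$\eta_{k+1}=\begin{cases}\eta_k-1&\text{with probability }p(f(Z_k))\quad\text{(a move down)},\\ \min(\eta_k+1,N)&\text{otherwise}\quad\text{(a move up)}.\end{cases}$$

Here $p$ is increasing, which we understand in the strict sense, and $0<p<\delta_1<1/2$. The measurement $f(Z_k)$ may be the one used in (4) or a separate one.

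Let $T$ be the first $k$ with $\eta_k=1$. The search sequence $X_1,X_2,\dots$ consists of independent copies of the *cycle* $(Z_1,\dots,Z_T)$ placed end to end, except that the first cycle may start from any state.

For the analysis we let (4) run on after time $T$. The law of the sequence $(Z_k)$ then involves neither the counter nor $N$. Call $X^*$ **accessible** if, for every $\varepsilon>0$,

$$P(\|Z_k-X^*\|<\varepsilon)>0\quad\text{for infinitely many }k.$$

No lower bound on these probabilities is required.

**Theorem.** *Let (1) and (2) hold, and let the errors have a bounded density. For the process just described, the limit*

$$P_N(\varepsilon)=\lim_{n\to\infty}P(\|X_n-X^*\|<\varepsilon)$$

*exists for all $N\ge2$ and $\varepsilon>0$.*

*a) If $X^*$ is accessible, then for every $\varepsilon>0$ there are $A<\infty$ and $\theta\in(0,1)$, independent of $N$, such that $P_N(\varepsilon)\ge1-A\theta^N$. In particular, the conclusion of <sup>(1)</sup> holds:*

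$$P(\|X_n-X^*\|<\varepsilon)>1-\varepsilon\qquad\text{for }N>N_0(\varepsilon),\ n>n_0(N,\varepsilon).\tag{6}$$

*b) If $X^*$ is not accessible, then $P_N(\varepsilon)\to0$ as $N\to\infty$ for all sufficiently small $\varepsilon$, and (6) fails.*

**3°.** We turn to the proof. Two textbook facts will be used.

*Ville's inequality* <sup>(10)</sup>. If $(M_k,\mathcal F_k)$ is a nonnegative supermartingale, $\sigma$ is a stopping time and $b>0$, then $P(M_k\ge b\text{ for some }k\ge\sigma\mid\mathcal F_\sigma)\le M_\sigma/b$ on $\{\sigma<\infty\}$.

*The renewal theorem* <sup>(11)</sup>. Suppose that, after an almost surely finite delay, renewals occur at independent positive integer intervals distributed as $T$. If $ET<\infty$ and the possible values of $T$ have greatest common divisor 1, then the probability of a renewal at time $n$ tends to $1/ET$.

Below, $\mathcal F_k$ is generated by $Z_1$, $\eta_1$ and everything drawn in the first $k-1$ steps.

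*The descent.* The difference of two independent errors is symmetric, with density at most $B$. Hence

$$\psi(t)=E\operatorname{sign}(t+y'-y)=\operatorname{sign}(t)\,P(|y'-y|<|t|),\qquad|\psi(t)|\le2B|t|.$$

Put $g=(\nabla\bar f(Z_k),\xi_k)$ and $\Delta=\bar f(Z_k+c_k\xi_k)-\bar f(Z_k)$. Taylor's formula gives $|\Delta-c_kg|\le Kc_k^2/2$ and

$$E[\bar f(Z_{k+1})\mid\mathcal F_k,\xi_k]\le\bar f(Z_k)-h_kg\,\psi(\Delta)+Kh_k^2/2.$$

The term $-h_kg\psi(\Delta)$ can be positive only when $g$ and $\Delta$ have opposite signs. In that case both $|\Delta|$ and $c_k|g|$ are at most $Kc_k^2/2$, so the term is at most $BK^2h_kc_k^3/2$. Therefore

$$M_k=\bar f(Z_k)+R_k,\qquad R_k=\tfrac12\sum_{j\ge k}\bigl(Kh_j^2+BK^2h_jc_j^3\bigr),\tag{7}$$

is a nonnegative supermartingale. The series converges because $\delta>0$ and $\delta+3r>1/2$, so $R_k\downarrow0$. (Given $Z_1$, each $M_k$ is bounded. We apply Ville's inequality conditionally on $Z_1$, so $\mu$ need have no moments.)

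*The counter.* The function $\pi(u)=Ep(u+y)$ is strictly increasing. For $k<T$, the probability of a move down given $\mathcal F_k$ is

$$q_k=\pi(\bar f(Z_k))\in[\pi(0),\delta_1].$$

Fix $q\in(0,1/2)$ and put $\rho=(1-q)/q>1$. For $2\le i\le N$ define

$$d_i=q^{-1}(1+\rho+\dots+\rho^{N-i}),\qquad w(i)=d_2+\dots+d_i,$$

and set $d_{N+1}=w(1)=0$. Then $qd_i-(1-q)d_{i+1}=1$, and

$$l\rho^N\le w(i)\le L\rho^N\quad(2\le i\le N),\qquad l=\frac1{q\rho^2},\quad L=\frac1{q(\rho-1)^2}.$$

On the event $\{k<T,\ \eta_k=i\}$ we have

$$E[w(\eta_k)-w(\eta_{k+1})\mid\mathcal F_k]=1+(q_k-q)(d_i+d_{i+1}).$$

Let $\sigma\le\tau\le T$ be stopping times. Summing this identity over $\sigma\le k<\tau$ and taking expectations gives

$$E(\tau-\sigma)\le L\rho^NP(\sigma<T)\qquad\text{if }q_k\ge q\text{ for }\sigma\le k<\tau,\tag{8}$$

$$E(\tau-\sigma)\ge\rho^N\bigl[lP(\sigma<T)-LP(\tau<T)\bigr]\qquad\text{if }q_k\le q\text{ for }\sigma\le k<\tau.\tag{9}$$

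To justify the summation, first restrict it to $k<n$. The case $\sigma=1$, $\tau=T$, $q=\pi(0)$ then shows that $ET<\infty$ from any initial state. Since $w$ is bounded, we may now let $n\to\infty$ in every case.

*A cycle is long.* Assume that $X^*$ is accessible. Fix $\varepsilon>0$ and write the infimum in (2) as $6a$. Let $\rho_0,l_0,L_0$ be the constants above for $q=\pi(a)$, and $\rho_1,L_1$ those for $q=\pi(2a)$. Thus $\rho_0>\rho_1>1$. Put $\gamma=al_0/(2L_0)<a$. Since $\bar f$ is continuous and $R_k\to0$, accessibility provides an $m$, independent of $N$, with

$$P(M_m<\gamma)>0.\tag{10}$$

In particular, $R_m<a$.

Let $\Omega_0=\{M_m<\gamma,\ T>m\}$. Given the whole descent and all measurements, each move of the counter is up with probability greater than $1/2$. Hence

$$P(\Omega_0)\ge\varkappa:=2^{-m}P(M_m<\gamma)>0.$$

Take $\sigma=m$ on $\Omega_0$ and $\sigma=T$ elsewhere. Let $\tau$ be the first $k\ge\sigma$ at which $M_k\ge a$ or $k=T$. For $\sigma\le k<\tau$ we have $q_k\le\pi(a)$. Ville's inequality at time $m$ gives $P(\tau<T)\le(\gamma/a)P(\Omega_0)$. By (9),

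$$ET\ge\tfrac12\varkappa\,l_0\,\rho_0^N.\tag{11}$$

*Little of a cycle is spent far from the minimum.* Let $U$ be the number of $k\le T$ with $\|Z_k-X^*\|\ge\varepsilon$. At each such $k$ we have $M_k\ge6a$. Define excursions $[\sigma_j,\tau_j)$ by

$$\sigma_1=\inf\{k\ge m:M_k\ge6a\},$$

$$\tau_j=\inf\{k>\sigma_j:M_k\le3a\},\qquad\sigma_{j+1}=\inf\{k>\tau_j:M_k\ge6a\}.$$

Counting separately the times $k<m$ and $k=T$, we get

$$U\le m+\sum_{j\ge1}(\tau_j\wedge T-\sigma_j\wedge T).$$

Ville's inequality at $\tau_j$ gives $P(\sigma_{j+1}<\infty)\le\frac12P(\sigma_j<\infty)$, so $\sum_jP(\sigma_j<\infty)\le2$. During an excursion $\bar f(Z_k)>3a-R_m>2a$, and hence $q_k\ge\pi(2a)$. Applying (8) to each pair $\sigma_j\wedge T$, $\tau_j\wedge T$ yields

$$EU\le m+2L_1\rho_1^N.\tag{12}$$

*Conclusion.* From any initial value, the counter can make $N$ or $N+1$ moves up followed by $N-1$ moves down. So $T$ takes both values $2N$ and $2N+1$ with positive probability. By the renewal theorem, the probability $u_n$ that a cycle other than the first begins at time $n$ tends to $1/ET$. The first cycle is almost surely finite, so dominated convergence gives

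$$P(\|X_n-X^*\|\ge\varepsilon)=o(1)+\sum_{k=1}^nu_{n-k+1}\,P(T\ge k,\ \|Z_k-X^*\|\ge\varepsilon)\longrightarrow\frac{EU}{ET}.$$

Thus $P_N(\varepsilon)=1-EU/ET$, whether or not $X^*$ is accessible.

In the accessible case, (11) and (12) give

$$1-P_N(\varepsilon)\le\frac{2(m+2L_1)}{\varkappa l_0}\Bigl(\frac{\rho_1}{\rho_0}\Bigr)^N,$$

which proves a).

Otherwise there are $\varepsilon_0>0$ and $m_0$ such that $\|Z_k-X^*\|\ge\varepsilon_0$ almost surely for all $k>m_0$. Then $P_N(\varepsilon)\le m_0/ET$ for $\varepsilon\le\varepsilon_0$. Inequality (9) with $\sigma=1$, $\tau=T$, $q=\delta_1$ shows that $ET\to\infty$ as $N\to\infty$. This proves b). ∎

**4°.** It remains to see when $X^*$ is accessible. Let $S_x$ be the union of the support of $Q_x$ and its reflection in the origin. Put $S=\bigcap_xS_x$, and let $V$ be the closed linear span of $S$.

**Proposition 1.** *Under the hypotheses of the theorem, if $S_x\subset V$ for all $x$, then $X^*$ is accessible. In particular, (6) holds in each of the following cases:*

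- *$Q_x$ does not depend on $x$ or, more generally, all the $Q_x$ have the same support;*
- *the supports of all the $Q_x$ contain a common orthonormal basis;*
- *$\dim H=1$.*

*Proof.* Take any $m$ so large that $2BCc_m<1$. For $k\ge m$ we have $|\psi(\Delta)|\le2BCc_k<1$. So, given $Z_k$ and $\xi_k$, both signs in (4) have positive probability. Writing $\Gamma_k$ for the support of the law of $Z_k$, we obtain

$$z\in\Gamma_k,\quad s\in S,\quad k\ge m\quad\Longrightarrow\quad z\pm h_ks\in\Gamma_{k+1}.\tag{13}$$

Now $\|Z_1-X^*\|<\varepsilon$ with positive probability, and $Z_m-Z_1\in V$ almost surely. Hence some point of $\Gamma_m$ has the form $x+t_1s_1+\dots+t_Js_J$ with $\|x-X^*\|<\varepsilon$ and $s_j\in S$.

Since $h_k\to0$ and $\sum h_k=\infty$, successive steps of length $h_k$ towards zero bring any real number arbitrarily close to zero. Using (13), do this to $t_1,\dots,t_J$ in turn. We reach a point of some $\Gamma_k$, $k\ge m$, at distance less than $\varepsilon$ from $X^*$. As $m$ can be arbitrarily large, $X^*$ is accessible. ∎

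Consequently any rule satisfying (5) can be repaired by mixing into it, with arbitrarily small weight, a fixed law that charges every vector of an orthonormal basis. Condition (5) survives with a slightly smaller $\beta$.

One can also keep an arbitrary rule $Q_x$ and shorten the steps. Accessibility entered the proof of a) only through (10). The number $\gamma$ does not depend on $h$, and $R_1\to0$ as $h\to0$. Once $R_1<\gamma$, (10) holds with $m=1$. Thus, *for a prescribed $\varepsilon$, (6) holds for every family $Q_x$ provided $h<h_0(\varepsilon)$.*

Finally, the hypotheses of <sup>(1)</sup> alone do not suffice.

**Proposition 2.** *Let $\dim H\ge2$ and $h=4$. There are a functional $\bar f$ satisfying (1)–(3) and a family $Q_x$ satisfying (5) for which $X^*$ is not accessible, so that (6) fails. The error law and $\mu,p,c,\delta,r$ may be any allowed above.*

*Proof.* Choose orthonormal vectors $e_1,e_2$ and write $x=x_1e_1+x_2e_2+x'$ with $x'\perp e_1,e_2$. Put $v=12(e_1+e_2)$ and

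$$\bar f(x)=\bigl[1-(1-\|x\|^2)_+^3\bigr]\sqrt{1+\|x-v\|^2}.$$

This functional is twice continuously differentiable, and its first two derivatives are bounded on the unit ball. Outside that ball it equals $\sqrt{1+\|x-v\|^2}$. This gives (1) and the first two conditions in (3). Since $\bar f(x)\ge\min(\|x\|^2,1)$, condition (2) holds with $X^*=0$.

For the last condition in (3), note that $\bar f$ depends only on $\|x\|$ and $(x,v)$. Its restrictions to the planes through $0$ and $v$ are therefore isometric copies of one function, and at points of such a plane the gradient lies in that plane. So it suffices to check the condition in one plane, where it follows from compactness and the first condition in (3).

Consider the set

$$D=\{x:\ |x_1|<1,\ |x_2|<1,\ \|x'\|<1\}.$$

It contains the open unit ball, and $\|x\|<2$ on $D$. Let $Q_x$ be concentrated at the following vector $\xi(x)$.

If $x\notin D$ and $\|x\|<6$, take $\xi(x)=e_2$ when $|x_1|\ge1$, and $\xi(x)=e_1$ otherwise. The whole line $x+\mathbb R\,\xi(x)$ then misses $D$. At such a point the gradient is a positive multiple of $x-v$, and

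$$|(x-v,\xi(x))|>6,\qquad\|x-v\|<23.$$

At all other points take the normalized gradient, or $e_1$ if the gradient vanishes. Then (5) holds with $\alpha=1/4$ and $\beta=1/2$.

No step of (4) leads into $D$ from outside. For $\|x\|<6$ this follows from the choice of the line, and for $\|x\|\ge6$ from $h_k\le4$. If $Z_1\in D$, the first step almost surely has length 4 and leaves $D$. Hence $\|Z_k-X^*\|\ge1$ almost surely for all $k\ge2$, and part b) of the theorem applies. ∎

In this example the descent converges to $X^*$ with probability zero, contrary to the claim made without proof in 3° of <sup>(1)</sup>.

### CITED LITERATURE

<sup>1</sup> E. M. Vaisbord, D. B. Yudin, *Stochastic approximation for multiextremal problems in Hilbert space* (1968); English translation, SovietRxiv, ru-196801.05633.

<sup>2</sup> E. M. Vaisbord, D. B. Yudin, *Izv. AN SSSR, Tekhnicheskaya kibernetika*, No. 5 (1968).

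<sup>3</sup> V. Fabian, *Czechoslovak Mathematical Journal*, **10**, 123 (1960).

<sup>4</sup> M. L. Tsetlin, *Avtomatika i telemekhanika*, **22**, 1345 (1961).

<sup>5</sup> E. G. Gladyshev, *Theory of Probability and Its Applications*, **10**, 275 (1965).

<sup>6</sup> H. Robbins, D. Siegmund, in *Optimizing Methods in Statistics*, Academic Press, 1971, p. 233.

<sup>7</sup> L. E. Dubins, *Illinois Journal of Mathematics*, **6**, 226 (1962).

<sup>8</sup> F. J. Solis, R. J.-B. Wets, *Mathematics of Operations Research*, **6**, 19 (1981).

<sup>9</sup> Z. Zhou, X. Jiang, arXiv:2609.04636 (2026).

<sup>10</sup> J. Ville, *Étude critique de la notion de collectif*, Gauthier-Villars, 1939.

<sup>11</sup> W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. 1, 3rd ed., Wiley, 1968, Ch. XIII.
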